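# The critical window of truncated linear statistics for every Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of a $\beta$-ensemble with potential $V$, and let $L_K=\sum_{n\le K}f(\lambda_n)$, with $K/N$ away from $0$ and $1$ and $f$ not necessarily monotone. The Coulomb gas method predicts that large deviations of $L_K$ drive phase transitions of infinite order, at which a gap opens below $\lambda_K$. We describe these transitions at finite $N$ for every $\beta>0$, assuming that $V$ and $f$ have bounded derivatives of all orders $\ge2$, and that $V$ and the tilted potential $V+\mu f$ are uniformly convex. In the tilted ensemble, the spacings around $\lambda_K$ converge to a process which depends only on $\beta$ and on one real parameter. It interpolates between ordinary bulk statistics and an open gap. Under a non-degeneracy condition on $f$, it also describes the ensemble conditioned on a large deviation of $L_K$, and yields a universal crossover function for a ratio of tail probabilities. Generically, the critical window lies at a distance of order $1/\ln N$ from the transition line. For $V=f=\lambda^2$, the same process governs both transition lines and their crossing point, where the distance is of order $1/\sqrt{\ln N}$.

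## 1. Introduction

The eigenvalues $\lambda_1>\dots>\lambda_N$ of an invariant ensemble of random matrices have the joint distribution
$$
\mathbb P(\mathrm d\lambda)\propto\prod_{m<n}(\lambda_m-\lambda_n)^\beta\prod_n e^{-\frac{\beta N}2V(\lambda_n)}\,\mathrm d\lambda .
$$
For any $\beta>0$, this is the Gibbs weight of a gas of charges with logarithmic repulsion. Forcing an observable to take an atypical value can cause a phase transition in the gas. At finite $N$ the transition is rounded, often in a universal way. For the largest eigenvalue, this rounding is the Tracy–Widom distribution [1].

Grabsch, Majumdar and Texier [2] studied the truncated linear statistics
$$
L_K=\sum_{n=1}^Kf(\lambda_n),\qquad \kappa=K/N .
$$
For monotone $f$, they found a transition of infinite order at the typical value $s_0(\kappa)$ of $L_K/N$. On one side, an exponentially small gap separates $\lambda_K$ from $\lambda_{K+1}$. On the other side, the density has a logarithmic divergence. Related problems were treated at the spectral edge [3] and for the one-dimensional plasma [4].

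Grabsch [5] considered non-monotone $f$ and found a second transition line $s_1(\kappa)$, which crosses the first. He asked how these transitions are regularised at finite $N$, in particular near the crossing point, and suggested a scale $N^{-\eta}$.

The difficulty is that the constraint exerts a force which depends on the rank of a charge, and which deforms the density on all scales between $1/N$ and $1$. The closest rigorous study we know concerns the fixed potential $|\lambda|$ at $\beta=2$, where the local statistics remain those of the sine kernel [6]. Here the kink has the opposite sign and moves with the charges. The universality theorems for general $\beta$ [7–10] require a smooth potential.

### 1.1. Main results

Fix $\beta>0$ and smooth functions $V,f$ on $\mathbb R$ whose derivatives of each order $\ge2$ are bounded. The tilted gas is $\mathbb P_\mu\propto e^{-\beta N\mu L_K/2}\,\mathbb P$. We label the charges in increasing order by half-integers, $x_i=\lambda_{K+1/2-i}$, so that $L_K=\sum_{i>0}f(x_i)$.

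For $a<c<d$, set $w(x)=\sqrt{(x-a)(d-x)}$ and $F=V'+\mu f'\mathbf 1_{x>c}$. The one-interval solution of the saddle point equation is
$$
\rho(x)=\frac{w(x)}{2\pi^2}\int_a^d\frac{F(x)-F(t)}{x-t}\frac{\mathrm dt}{w(t)},\qquad x\in[a,d],\tag{1}
$$
subject to
$$
\int_a^d\frac{F}{w}=0,\qquad\int_a^d\frac{tF(t)}{w(t)}\mathrm dt=2\pi,\qquad\int_c^d\rho=\kappa .\tag{2}
$$
Near $c$ it behaves as
$$
\rho(x)=A+g\ln|x-c|+o(1),\qquad g=-\frac{\mu f'(c)}{2\pi^2}.\tag{3}
$$
The transition lines of [5] are given by $g=0$. For $g>0$, the function $\rho$ is negative very close to $c$, but we still use it to define the scaling variable
$$
\tau=\ln(Ng)-A/g,\qquad \tau_\pm=\max(\pm\tau,0).
$$

Fix $\sigma>0$. We call the gas *admissible* if (2) holds, $g>0$, and
$$
V''\ge\sigma,\quad V''+\mu f''\ge\sigma,\quad \min(c-a,\,d-c,\,\kappa,\,1-\kappa)\ge\sigma,\quad |a|,|d|,|\mu|\le1/\sigma .
$$
Throughout, $N$ is large, and constants $C$ may depend on $\beta,V,f,\sigma$.

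**Theorem 1 (universality).** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\beta>0$ and $\tau\in\mathbb R$, there is a random non-decreasing sequence $(\mathsf X^\tau_i)_{i\in\mathbb Z+1/2}$, with $\mathsf X^\tau_{-1/2}=0$, whose law depends only on $\beta$ and $\tau$. Every admissible gas $\mathbb P_\mu$ with $\tau\le\epsilon_0\ln N$ can be coupled with it so that*
$$
\mathbb E\max_{|i|\le N^{1/20}}\big|Ng\,(x_i-x_{-1/2})-\mathsf X_i^\tau\big|^2\le \frac{C\,N^{-1/12}}{(1+\tau_-)^{2}} .
$$

In particular, $\mathsf X^\tau_{1/2}$ is the limit of the rescaled gap $Ng(\lambda_K-\lambda_{K+1})$.

**Theorem 2 (crossover).**

*(a) The law of $\mathsf X^\tau$ is weakly continuous in $\tau$. The laws for different $\tau$ are mutually singular.*

*(b) As $\tau\to-\infty$, the spacings of $|\tau|\mathsf X^\tau$ converge in law to the large $N$ limit of the central spacings of the Gaussian $\beta$-ensemble, normalised to unit density.*

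*(c) As $\tau\to+\infty$, $e^{-\tau}\mathsf X^\tau_{1/2}\to4$ in probability.*

For $1\ll\tau\le\epsilon_0\ln N$ we thus have $\lambda_K-\lambda_{K+1}\simeq4e^{-A/g}$. This is the exponentially small gap of [2, 5], with its prefactor.

The next result concerns the original ensemble $\mathbb P$.

**Theorem 3 (large deviations).** *Take a sequence of admissible gases with $N\to\infty$, with $\tau$ converging to a finite limit, also denoted $\tau$, and with $|\int_c^df'\rho|\ge\sigma$. Let $s=\int_c^df\rho$ and suppose $\mu<0$. Under $\mathbb P(\,\cdot\mid L_K\ge Ns)$, the sequence $Ng(x_i-x_{-1/2})$ converges to $\mathsf X^\tau$ in finite-dimensional distributions. Moreover,*
$$
\frac{\mathbb P\big(\tfrac12(L_{K-1}+L_{K+1})\ge Ns\big)}{\mathbb P(L_K\ge Ns)}\longrightarrow\Psi_\beta(\tau):=\mathbb E\exp\Big(-\frac{\beta\pi^2}2\mathsf X^\tau_{1/2}\Big).\tag{4}
$$
*For $\mu>0$, the same holds with "$\le Ns$" in place of "$\ge Ns$".*

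By Theorem 2, $\Psi_\beta$ is continuous and passes from $1$ at $-\infty$ to $0$ at $+\infty$.

Finally, we locate the windows. Let $\rho_0$ and $c_0$ be the values of $\rho$ and $c$ at $\mu=0$.

**Theorem 4 (critical windows).** *Keep $\kappa=K/N$ fixed. In each case below, the hypotheses of Theorem 3 are met, for any prescribed $\tau\in\mathbb R$, at the indicated values of $s$. Here $\chi>0$ is the value of $-\mathrm ds/\mathrm d\mu$ at the transition.*

*(i) For uniformly convex $V$, and $f$ such that $f'(c_0)\neq0$ and $\int_{c_0}^\infty f'\rho_0\ne0$,*
$$s-s_0(\kappa)\simeq\frac{2\pi^2\chi\,\rho_0(c_0)}{f'(c_0)\ln N}.$$

*(ii) For $V=f=\lambda^2$ and $\kappa\neq\frac12$, case (i) applies, and there is a second window at $|s-s_1(\kappa)|\asymp1/\ln N$, where $s_1$ is the line $c=0$.*

*(iii) For $V=f=\lambda^2$ and $\kappa=\frac12$, there are two windows, at $s-s_0\simeq\pm\pi\chi\sqrt{2/\ln N}$.*

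*The width of each window is smaller than its distance to the transition by a factor of order $\ln N$.*

The relevant scale is therefore logarithmic. The crossing point, which was expected in [5] to be regular, has a critical window on each side.

We do not obtain a closed formula for $\Psi_\beta$, nor the constant-order asymptotics of the two probabilities in (4) taken separately.

### 1.2. Outline of the paper

In Section 2 we show that the tilted gas is rigid. Section 3 contains the main step, a monotonicity formula which compares any two gases with the same $\tau$. Theorems 1 and 2 are proved in Section 4, Theorem 3 in Section 5 and Theorem 4 in Section 6.

Several ideas are borrowed. Transporting a Gaussian ensemble comes from [8, 9]. Driving two Dyson Brownian motions with the same noise comes from [11, 12], and Poisson kernel averages of their difference are related to the observable of [13]. The only external input on random matrices is the rigidity of the Gaussian $\beta$-ensemble [10].

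## 2. The Coulomb gas near the transition

We consider an admissible gas with $\tau\le\epsilon_0\ln N$. The small constant $\epsilon_0$ is fixed in Section 3. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than any power of $1/N$.

### 2.1. The density

By Tricomi's inversion formula [14], (1) and (2) imply that $\int\rho=1$ and
$$
2\,\mathrm{PV}\!\int\frac{\rho(y)}{x-y}\mathrm dy=F(x),\qquad a<x<d.\tag{5}
$$
Since the singularity (3) is even, this also holds at $x=c$, with $F(c)$ the mean of the one-sided limits.

Write $[a,d]=[x_0-r,x_0+r]$, $x=x_0+r\cos\theta$ and $c=x_0+r\cos\phi$. Then
$$
\rho=wh+\frac{\mu}{2\pi^2}f'\mathcal K,\qquad\mathcal K=\ln\left|\frac{\sin\frac{\theta+\phi}2}{\sin\frac{\theta-\phi}2}\right|,\tag{6}
$$
where
$$
h(x)=\frac1{2\pi^2}\int_a^d\frac{V'(x)-V'(t)+\mu\mathbf 1_{t>c}\,(f'(x)-f'(t))}{x-t}\frac{\mathrm dt}{w(t)}\ge\frac\sigma{2\pi}.
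$$
The function $h$ is smooth, $\mathcal K+\ln|x-c|$ is smooth in $(a,d)$, and $\mathcal K/w$ is smooth at the edges. This proves (3), with an error $O(|x-c|\ln\frac1{|x-c|})$ and
$$A=w(c)h(c)-g\ln(2w(c)^2/r).$$
As $A\le C$, the bound on $\tau$ forces $g\le C/\ln N$, and then $A\ge1/C$.

Next, $\rho+g\mathcal K$ is given by (1) with $F$ replaced by $F-\mu f'(c)\mathbf 1_{x>c}$. That function is continuous with slope at least $\sigma$, so $\rho+g\mathcal K\ge\sigma w/2\pi$.

Fix $0<\epsilon\le\epsilon_0$, allow constants to depend on it, and set
$$
\ell=e^{\tau_+}N^{\epsilon-1},\qquad\langle x\rangle=|x-c|+\ell .
$$
We have $A+g\ln\ell\ge1/C$. This is clear if $g\le A/(2\ln N)$, and otherwise follows from $A+g\ln\ell=g(\epsilon\ln N+\tau_-+\ln g)$. Hence $\rho\ge w/C$ for $|x-c|\ge\ell/2$.

We can therefore modify $\rho$ on $|x-c|<\ell$, keeping its mass on each side of $c$, into a smooth density $\tilde\rho$ which satisfies $\tilde\rho\ge1/C$ and $|\tilde\rho^{(k)}|\le C\ell^{-k}$ there, for $k\le2$. Define $\gamma_i$ by $N\int_c^{\gamma_i}\tilde\rho=i$.

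### 2.2. Two tools

Both lemmas are proved in the Appendix. By a *log-gas* we mean a law proportional to $e^{-\beta H}$ on increasing sequences indexed by a finite interval $I$, where
$$H=-\sum_{i<j}\ln(x_j-x_i)+G(x),$$
and $G\in C^2(\mathbb R^I)$ has bounded Hessian and grows at least quadratically.

**Lemma 1.** *(a) Any two log-gases $(I,H)$ and $(I',H')$ have a coupling $(x,x')$ such that $\mathbb E\,\mathcal L\Phi=0$ for every smooth $\Phi$ which grows polynomially together with its first two derivatives. Here*
$$
\mathcal L=\frac1\beta\sum_{i\in I\cup I'}(\partial_i+\partial_i')^2-\sum_{i\in I}\partial_iH(x)\,\partial_i-\sum_{i\in I'}\partial_iH'(x')\,\partial_i',
$$
*where $\partial_i'=\partial/\partial x_i'$ and derivatives in absent variables are zero.*

*(b) In $L^{1+\beta/2}$, we have $\|(x_{i+1}-x_i)^{-1}\|\le2\|\sum_{k>i}\partial_kG\|$.*

For increasing sequences $X,X'$ of length at most $N$, put $u=X-X'$ and
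$$
c_{ij}=\frac1{(X_i-X_j)(X_i'-X_j')},\qquad\mathcal D_0=\sum_{i<j}c_{ij}(u_i-u_j)^2 .
$$
The quantity $\mathcal D_0$ does not depend on the unit of length.

**Lemma 2.** *Let $D\ge1$ and $1\le n\le n'$. Suppose that $X_k'-X_j'\le D(k-j+n)$ for $i-n\le j<k\le i+2n'$. If $|u_i|\ge4Dn$, then $|u_j|\ge|u_i|/2$ for at least $n$ indices $j$, and*
$$
n^2\le C\Big(\mathcal D_0\ln N+\frac1{n'}\sum_ju_j^2\Big).
$$

### 2.3. Rigidity

The law $\mathbb P_\nu$ is the log-gas with $G=\frac N2\sum_iU_i(x_i)$ and $U_i=V+\nu f\mathbf 1_{i>0}$. Let $\tilde{\mathbb P}_\nu$ be the variant with $U_{\pm1/2}=V+\nu f/2$. Because the force acts on ranks, both laws are log-concave for $\nu$ close to $\mu$.

Set $N_b=\lfloor\sigma N/4\rfloor$ and
$$\|y\|_*=N\max_{|i|\le N_b}|y_i|+\sum_i|y_i| .$$

**Proposition 3.** *If $|\nu-\mu|\le N^{\epsilon-1}$, then under $\mathbb P_\nu$ or $\tilde{\mathbb P}_\nu$, for all $t\ge1$,*
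$$
\mathrm{Prob}\big(\|x-\gamma\|_*>Ct\,e^{\tau_+}N^\epsilon\ln^4N\big)\le3^{-t/2}.
$$

*Proof.* Let $T$ be the increasing map which transports $\tilde\rho$ to the semicircle $\frac1\pi\sqrt{2-y^2}$. Near an edge, both distribution functions are a power $3/2$ times a smooth positive function, so $T$ is smooth there. Extend $T$ to $\mathbb R$, affinely near infinity, so that
$$
1/C\le T'\le C,\qquad|T''|\le C\langle x\rangle^{-1},\qquad|T'''|\le C\langle x\rangle^{-2}.
$$
Let $y$ be the Gaussian $\beta$-ensemble with $V=y^2$. Then $x_i'=T^{-1}(y_i)$ is a log-gas, with some energy $H'$.

By [10, Theorem 2.4], for all $\beta,\epsilon>0$, w.o.p. every $y_i$ is within $N^{\epsilon/2-2/3}\hat\imath^{-1/3}$ of its semicircle quantile, where $\hat\imath$ is its rank from the nearest edge. On this event $\Omega$:

- the distribution function of $\Delta=\sum_i\delta_{x_i'}-N\tilde\rho$ is bounded by $N^\epsilon$;
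- the charges outside $[a,d]$ are within $N^{\epsilon-2/3}$ of it.

*The residual force.* Put $Q(x,y)=\frac{T'(x)}{T(x)-T(y)}-\frac1{x-y}$. The difference $\zeta_i=\partial_iH'(x')-\partial_iH(x')$ equals
$$
\zeta_i=-\int Q(x_i',y)\Delta(\mathrm dy)+\Big(\frac12-\frac1\beta\Big)\frac{T''}{T'}(x_i')+Nm_i(x_i'),\tag{7}
$$
where $m_i=TT'-\int Q(\cdot,y)\tilde\rho(y)\mathrm dy-\frac12U_i'$.

Taylor's formula gives $|\partial_yQ|\le C\min(\langle x\rangle^{-2},|x-y|^{-2})$. After an integration by parts, the first two terms of (7) are at most $CN^\epsilon/\langle x_i'\rangle$ on $\Omega$.

For $x\in[a,d]$, the force balance of the semicircle and (5) give
$$
m_i(x)=\mathrm{PV}\!\int\frac{\tilde\rho(y)}{x-y}\mathrm dy-\frac{U_i'(x)}2=\mathrm{PV}\!\int\frac{(\tilde\rho-\rho)(y)}{x-y}\mathrm dy+\frac{(F-U_i')(x)}2 .\tag{8}
$$
The first form is $O(\ln N)$. If $|x_i'-c|\ge C\ell$, the charge is on its own side of $c$, and the second form is $O(\ell/\langle x_i'\rangle)$. Outside $[a,d]$ the function $m_i$ is Lipschitz, which adds $O(N^{1/3+\epsilon})$ to at most $2N^\epsilon$ of the $\zeta_i$. Thus, on $\Omega$,
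$$
\frac1N\sum_{|i|\le N_b}|\zeta_i|+\Big(\frac1N\sum_{|i|>N_b}\zeta_i^2\Big)^{1/2}\le CN\ell\ln^2N.\tag{9}
$$

*The energy estimate.* Apply Lemma 1 to $\Phi=|u|^2$, with $u=x-x'$. Since $U_i''\ge\sigma/2$,
$$
\mathbb E\mathcal D\le\mathbb E\sum_iu_i\zeta_i,\qquad\mathcal D:=\mathcal D_0+\frac{\sigma N}4\sum_iu_i^2.\tag{10}
$$
On $\Omega$, Lemma 2 applies to $Nx$ and $Nx'$, with $D=C$, $n'=N_b$ and any $N^\epsilon\le n\le n'$. It gives
$$N\max_{|i|\le N_b}|u_i|\le C\big(N^\epsilon+\sqrt{\mathcal D\ln N}\big).$$
When $N|u_i|\ge4Dn'$, this follows from the first conclusion of the lemma.

Off $\Omega$, we have $|\zeta_i|\le N^C(1+|x'|)$, and the contribution to (10) is $o(\sqrt{\mathbb E\mathcal D})$. Hence (9) and (10) give $\sqrt{\mathbb E\mathcal D}\le CN\ell\ln^3N$. It follows that $\|x-\gamma\|_*\le CN\ell\ln^4N$ with probability at least $3/4$.

Borell's lemma [15] concludes the proof. It states that if a seminorm of a log-concave vector is at most $M$ with probability at least $3/4$, then it exceeds $tM$ with probability at most $3^{-t/2}$. ∎

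By Proposition 3 and Lemma 1(b), all moments of the positions are polynomially bounded in $N$, as are the moments of order $1+\beta/2$ of the inverse spacings. By Hölder's inequality, we may therefore restrict the identities below to events which hold w.o.p.

## 3. Universality

### 3.1. Local variables

Set
$$
q=\frac1{1+\tau_-},\qquad\Lambda=\frac{Ng}q,\qquad X_i=\Lambda(x_i-c).
$$
Distinguishing again whether $g\le A/(2\ln N)$, we find $N/(C\ln N)\le\Lambda\le CN$.

By Section 2.1, the rescaled density $\varrho_N(X)=\frac N\Lambda\rho(c+X/\Lambda)$ satisfies
$$
|\varrho_N-\varrho|\le N^{\epsilon_0-1}(|X|+|X|^{1/2}),\qquad\varrho(X):=q(\ln|qX|-\tau).\tag{11}
$$
The profile $\varrho$ depends on $\tau$ only. For $N^{2\epsilon_0}\le|X|\le N^3$,
$$
(1+q\ln N)/C\le\varrho(X)\le C\ln N.\tag{12}
$$
For $i>0$, let $\Gamma_i=-\Gamma_{-i}$ be the positive solution of $\int_0^{\Gamma_i}\varrho=i$.

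**Proposition 4.** *Consider two admissible gases, possibly with different $V$ and $f$, of sizes $N\le N'\le N^2$ and with the same $\tau\le\epsilon_0\ln N$. They can be coupled so that $u=X-X'$ satisfies*
$$
\mathbb E\max_{|i|,|j|\le N^{1/20}}(u_i-u_j)^2\le N^{-1/12}.
$$
*This remains true, with the same $c$ and $\Lambda$, if the first law is replaced by $\mathbb P_\nu$ with $|\nu-\mu|\le N^{\epsilon_0-1}$.*

The rest of this section is the proof. We use the coupling of Lemma 1 in the variables $X,X'$. We write $a_1\preceq a_2$ when $|a_1|\le N^{C_0\epsilon_0}a_2$, with $C_0$ an absolute constant.

Let $Z=\lfloor\sqrt N\rfloor$ and $J=\{i:|i|<Z\}$. By Proposition 3 and (11), we may work on the event where both gases satisfy
$$
\|x-\gamma\|_*\preceq1,\qquad X_i-\Gamma_i\preceq1\quad(i\in J).\tag{13}
$$

### 3.2. The external force

The force on a charge $i\in J$ from the potential and from the charges outside $J$ is
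$$
b_i=\sum_{j\notin J}\frac1{X_i-X_j}-\frac N{2\Lambda}U_i'(x_i).
$$
Let $|i|\le Z/2$. Each of the following steps has an error $\preceq1/Z$.

1. By (13), replace the sum by $\int_{|Y|>\Gamma_Z}\varrho_N(Y)(X_i-Y)^{-1}\mathrm dY$. Also replace $U_i'(x_i)$ by $V'(c)+\mu f'(c)\mathbf 1_{i>0}$.
2. Split $\frac1{X-Y}=-\frac1Y+\frac X{Y(X-Y)}$. In the first part, extend the integral to a principal value over $\mathbb R$, using (11) and the evenness of $\varrho$. Evaluate it by (5) at $x=c$.
3. In the second part, replace $\varrho_N$ by $\varrho$. Use (11) on the support of $\varrho_N$, and $\varrho=O(\ln|Y|)$ beyond it.

Since $-N\mu f'(c)/4\Lambda=\pi^2q/2$, the result is
$$
b_i-\frac{\pi^2q}2\,\mathrm{sgn}\,i-b(X_i)\preceq\frac1Z,\qquad b(X)=\int_{|Y|>\Gamma_Z}\frac{X\varrho(Y)}{Y(X-Y)}\mathrm dY .
$$
The function $b$ is the same for both gases. It vanishes at $0$ and has slope $\preceq1/Z$ in the relevant range. Let $b_i'$ be the force in the second gas, and put $\bar b_i=(b_i+b_i')/2$ and $z_i=(X_i+X_i')/2$. For $|i|\le Z/2$ we obtain
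$$
b_i-b_i'\preceq\frac1Z,\qquad\bar b_i-\frac{\pi^2q}2\,\mathrm{sgn}\,i\preceq\frac{1+|z_i|}Z.\tag{14}
$$

### 3.3. A monotonicity formula

All sums now run over $J$. The second-order part of $\mathcal L$ acts on $z$ only, and
$$
\mathcal Lu_i=-\sum_{j\ne i}c_{ij}(u_i-u_j)+b_i-b_i',\qquad\mathcal Lz_i=\sum_{j\ne i}c_{ij}(z_i-z_j)+\bar b_i .
$$
The singularities of $c_{ij}$ are handled by the algebraic identity
$$
c_{ij}(z_i-z_j)^2=1+\tfrac14c_{ij}(u_i-u_j)^2.\tag{15}
$$

Let $Z'=ZN^{-\epsilon_0}$, and let $N^{C_1\epsilon_0}\le R\le R_1:=ZN^{-C_1\epsilon_0}$, with $C_1$ a large absolute constant. Define
$$
\Pi(z)=\frac R{z^2+R^2},\qquad\eta(z)=\frac{\Pi(z)}{\cosh(z/Z')},\qquad\eta_i=\eta(z_i),
$$
and measure the oscillation of $u$ on the scale $R$ by
$$
\Phi=\min_{y\in\mathbb R}\Big[\sum_i\eta_i(u_i-y)^2+\frac{y^2}N\Big].
$$
The last term makes $\Phi$ a valid test function for Lemma 1. Let $y_*$ be the minimiser and $v_i=u_i-y_*$, so that $v_i\preceq1$.

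With $y$ frozen at $y_*$, the bracket touches $\Phi$ from above. Hence $\mathcal L\Phi$ is at most $\mathcal L$ applied to the frozen bracket. Using
$$2(\eta_iv_i-\eta_jv_j)(v_i-v_j)=(\eta_i+\eta_j)(v_i-v_j)^2+(\eta_i-\eta_j)(v_i^2-v_j^2),$$
we get
$$
\mathcal L\Phi\le-\mathcal E+\sum_{i\ne j}v_i^2c_{ij}\mathcal R_\eta(z_i,z_j)+\sum_i\Big[v_i^2\Big(\eta'(z_i)\bar b_i+\frac{\eta''(z_i)}\beta\Big)+2\eta_iv_i(b_i-b_i')\Big],\tag{16}
$$
where
$$
\mathcal E=\sum_{i<j}(\eta_i+\eta_j)c_{ij}(u_i-u_j)^2,\qquad\mathcal R_\eta(z,z')=\eta(z')-\eta(z)-\eta'(z)(z'-z).
$$
Below, *negligible* means $\preceq1/Z$. We need three preliminary estimates.

First, $|\eta^{(k)}|\le C\eta/R^k$ for $k\le2$. Treating $|z-z'|\le R$ and $|z-z'|>R$ separately, we deduce
$$
|\mathcal R_\eta(z,z')|\le C(\eta(z)+\eta(z'))(z-z')^2/R^2.\tag{17}
$$
Second, $|(\Pi-\eta)^{(k)}|\le CR^{1-k}/Z'^2$ for $k\le2$, and therefore
$$
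\frac{|\mathcal R_{\Pi-\eta}(z,z')|}{(z-z')^2}\le\frac C{Z'^2(R+|z-z'|)}.\tag{18}
$$
Third, $\varrho$ is even and $\int\varrho\,\Pi=\pi\varrho(R)$. So (13) gives, with errors $\preceq1/R+R/Z$,
$$
\sum_j\frac1{z_j-\mathrm iR}=\mathrm i\pi\varrho(R)+o(1),\qquad\sum_j\eta_j=\pi\varrho(R)+o(1).\tag{19}
$$

*The last sum in (16).* For $|i|>Z/2$, the weight $\eta_i$ is smaller than any power of $1/N$, so these terms are negligible in expectation. By (14), the other terms contribute at most $C(q+1/R)\Phi/R$ plus a negligible amount. By (12), $q+1/R=o(\varrho(R))$.

*The middle sum.* Insert (15). By (17), the second term of (15) contributes at most $C\mathcal E\max_i v_i^2/R^2=o(\mathcal E)$. What remains is
$$\sum_{i\neq j}v_i^2\,\frac{\mathcal R_\eta(z_i,z_j)}{(z_i-z_j)^2}.$$
By (18), replacing $\eta$ by $\Pi$ here is negligible. Since $\Pi=\mathrm{Im}\,(z-\mathrm iR)^{-1}$, we have exactly
$$
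\frac{\mathcal R_\Pi(z,z')}{(z-z')^2}=\mathrm{Im}\frac1{(z-\mathrm iR)^2(z'-\mathrm iR)},\qquad\mathrm{Re}\frac1{(z-\mathrm iR)^2}=\partial_R\Pi(z).
$$
By (19), the sum over $j\ne i$ is $\pi\varrho(R)\partial_R\Pi(z_i)+o(\Pi(z_i)/R)$. Returning from $\Pi$ to $\eta$ is again negligible. Up to negligible terms, the middle sum is thus
$$\pi\varrho(R)\,\partial_R\Phi+o(\Phi/R)+o(\mathcal E).$$

*The first term.* By (15), $c_{ij}\ge(z_i-z_j)^{-2}$. Also $1/\eta_i+1/\eta_j\ge(z_i-z_j)^2/2R$. Therefore
$$
\mathcal E\ge\frac1{2R}\sum_{i<j}\eta_i\eta_j(u_i-u_j)^2=\frac{\sum_j\eta_j}{2R}\min_y\sum_i\eta_i(u_i-y)^2 .
$$
By (19), the right side is $(1+o(1))\pi\varrho(R)\Phi/2R$, up to a negligible term.

Now take expectations in (16) and divide by $\pi\varrho(R)$. The function $M(R)=\mathbb E\Phi$ satisfies
$$
M'(R)\ge\frac{M(R)}{3R}-\frac{N^{C_0\epsilon_0}}Z .\tag{20}
$$
Since $M(R_1)\preceq1$, integration gives $M(R)\preceq(R/Z)^{1/3}$.

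Take $R=N^{1/20}$. For $|i|\le R$ we have $\eta_i\ge1/(CR)$, so
$$
\mathbb E\max_{|i|,|j|\le R}(u_i-u_j)^2\le CRM(R)\preceq N^{-1/10}.
$$
Choosing $\epsilon_0$ small enough proves Proposition 4. ∎

## 4. The critical process

### 4.1. Construction

We use a *reference gas*, with $V=x^2$, $f=x$, $N$ even, $K=N/2$ and $\mu=-2\pi^2g$. Conditions (2) hold with $c=x_0=-\mu/4$ and $r=\pi g+\sqrt{2+\pi^2g^2}$. Then
$$\tau=\ln(2Ngr)-\frac r{\pi g}$$
is an increasing bijection from $g\in(0,\infty)$ onto $\mathbb R$. The gas is admissible, with an absolute $\sigma$, whenever $\tau\le\epsilon_0\ln N$.

Apply Proposition 4 along the sizes $N,N^2,N^4,\dots$ The resulting Wasserstein distances have a sum of order $N^{-1/24}$. Hence, at fixed $\tau$, the laws of $(X_i-X_{-1/2})_i$ in the reference gases form a Cauchy sequence. We define $\mathsf X^\tau$ as $q$ times the limit.

One more application of Proposition 4 links any admissible gas to a reference gas. This proves Theorem 1, and its extension to $\mathbb P_\nu$ with $|\nu-\mu|\le N^{\epsilon_0-1}$. ∎

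### 4.2. Dependence on $\tau$, and behaviour for $\tau\to-\infty$

At fixed $N$, the reference law is continuous in $\tau$. The convergence is uniform for $\tau$ bounded above, so the limit law is continuous too.

Let $\mathsf R_n=(\mathsf X^\tau_n-\mathsf X^\tau_{-n})/2$. Theorem 1 and Proposition 3, applied to a reference gas of size about $n^{20}$ with small $\epsilon$, give $\mathsf R_n=q\Gamma_n+O(\sqrt n)$ with probability tending to one. By the definition of $\Gamma_n$,
$$
\ln\mathsf R_n-1-n/\mathsf R_n\longrightarrow\tau\quad\text{in probability}.
$$
The laws are therefore mutually singular, which proves Theorem 2(a).

As $\tau\to-\infty$ at fixed $N$, we have $g\to0$ and $\Lambda\to N\sqrt2/\pi$. The reference gas becomes the Gaussian ensemble, normalised to unit density at its centre. By Theorem 1, any fixed number of its spacings stays within $CN^{-1/24}$ of those of $(1+|\tau|)\mathsf X^\tau$. Both families therefore converge, to the same limit. This proves Theorem 2(b). ∎

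### 4.3. Behaviour for $\tau\to+\infty$

Take the reference gas with the smallest even $N$ such that $\tau\le\epsilon_0\ln N$. Put $\xi=2e^\tau$, so that $\varrho=\ln(2|X|/\xi)$. By Theorem 1 and reflection symmetry, it suffices to prove that $X_{1/2}/\xi\to1$ in probability. In this subsection, $\lesssim$ denotes an inequality up to an arbitrarily small power of $\xi$.

*The profile with a gap.* Let $\varrho_\xi=\mathbf 1_{|X|>\xi}\,\mathrm{arccosh}(|X|/\xi)$. The function
$$\mathrm i\pi\ln(-2\mathrm iz/\xi)-\pi\arcsin(z/\xi)$$
is analytic in the upper half-plane and is $O(z^{-2})$ at infinity. Its imaginary part on $\mathbb R$ is $-\pi(\varrho_\xi-\varrho)$. Hence $\int(\varrho_\xi-\varrho)=0$, and
$$
\mathrm{PV}\!\int\frac{(\varrho_\xi-\varrho)(Y)}{X-Y}\mathrm dY=\mathbf 1_{|X|<\xi}\Big(\frac{\pi^2}2\,\mathrm{sgn}X-\pi\arcsin\frac X\xi\Big).\tag{21}
$$

Let $\vartheta=\xi^{-\delta}$, with $\delta$ small and fixed. We build a smooth, even, positive approximation $\hat\varrho$ of $\varrho_\xi$ in four steps:

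1. Mollify $\varrho_\xi$ on the scale $\vartheta^2\xi$.
2. Add a bump of height $\vartheta$ covering $[-2\xi,2\xi]$.
3. Glue the result to $\varrho$, so that they agree for $|X|\ge\xi/\vartheta$.
4. Restore $\int(\hat\varrho-\varrho)=0$ by bumps of height $O(\vartheta)$ on $3\xi\le|X|\le4\xi$.

The error $e=\hat\varrho-\varrho_\xi$ is Hölder continuous, with $|e|\le C\vartheta\xi/(\xi+|X|)$ and $\int|e|\le C\vartheta\xi$. Its Hilbert transform is therefore $\lesssim\vartheta\xi/(\xi+|X|)$ for $|X|\le N$.

*Improved rigidity.* Repeat the construction of Section 2.3 with the rescaled density $\varrho_N-\varrho+\hat\varrho$, whose quantiles we call $\hat\Gamma_i$. This density is smooth near $0$, because $f'$ is constant in (6).

The bounds on $T$ lose a factor $\vartheta^{-C}$, with $C$ absolute. For small $\delta$ this loss is much less than $\vartheta\xi$. By (8) and (21), on $[a,d]$ the quantity $Nm_i/\Lambda$ is the Hilbert transform of $e$, plus a bounded term for the $O(\vartheta\xi)$ charges with $|X_i'|<\xi$. Hence the left side of (9) is now $\lesssim\vartheta\xi$.

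Proposition 3 already gives $|X_i-X_i'|\lesssim\xi$ for $|i|\le N_b$, w.o.p. So (10) yields $\mathbb E\mathcal D\lesssim\xi^{2-\delta}$.

Take a half-integer $n_1\simeq\xi^{1-\delta/4}$. The square-root edge of $\varrho_\xi$ gives $\hat\Gamma_{n_1}-\xi\asymp\xi^{1-\delta/6}$, and the density is at least $\xi^{-\delta/12}/C$ for indices between $n_1/2$ and $3N_b$.

Apply Lemma 2 with $D=C\xi^{\delta/12}$, $n\simeq\xi^{1-\delta/3}$ and $n'=N_b$. With probability tending to one, $|X_i-\hat\Gamma_i|\le Cn_1$ for $n_1\le i\le N_b$. By symmetry and Borell's lemma, w.o.p.
$$
\max_{n_1\le|i|\le N_b}|X_i-\hat\Gamma_i|\lesssim n_1 .\tag{22}
$$
In particular $\xi<X_{n_1}\le(1+o(1))\xi$, which is the required upper bound on $X_{1/2}$.

*The gap is empty.* A charge $0<i<n_1$ at position $X$ feels, from the potential and from the charges $|j|\ge n_1$, the force
$$
W(X)=\frac{\pi^2}2-\frac{NX}{\Lambda^2}+\sum_{|j|\ge n_1}\frac1{X-X_j}.
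$$
This function decreases on $(X_{-n_1},X_{n_1})$. Fix $0<\alpha<1$. By (22), and Proposition 3 for $|j|>N_b$, the sum at $X=\alpha\xi$ is within $o(1)$ of the integral against $\varrho_N-\varrho+\varrho_\xi$. Then (5) and (21) give
$$W(\alpha\xi)=\pi\arccos\alpha+o(1)\ge1/C .$$

Let $\psi(X)=(\alpha\xi-X)_+^k$. Integration by parts gives
$$\mathbb E\sum_{i>0}\Big[\frac{\psi'(X_i)}\beta-\psi(X_i)\frac{\partial H}{\partial X_i}\Big]=0 .$$
W.o.p. only the indices $i<n_1$ contribute. The charges $-n_1<j<0$ push to the right. By convexity of $\psi$, a pair $0<i<j<n_1$ contributes at least $-|\psi'(X_i)|$. The sum is therefore at least
$$
\sum_{0<i<n_1}\big[\psi(X_i)/C-Cn_1|\psi'(X_i)|\big]\ge\psi(X_{1/2})/2C-C'n_1^{k+1}.
$$
For $\alpha'<\alpha$, Markov's inequality gives
$$\mathrm{Prob}(X_{1/2}\le\alpha'\xi)\le Cn_1^{k+1}\xi^{-k}+o(1).$$
This tends to zero if $k>4/\delta$, which proves Theorem 2(c). ∎

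## 5. Distribution of the truncated linear statistics

We now prove Theorem 3. Put $Y=L_K-Ns$ and $p=\int_c^df'\rho$. The idea is that a global translation of the gas smooths the law of $Y$ without changing any spacing.

*A Gaussian component.* This step only requires $\tau\le C$ and $|p|\ge\sigma$. Let $|\nu-\mu|\le N^{\epsilon_0-1}$. Write $x_i=x_i^\circ+t/N$, where $x^\circ$ is the translate of $x$ which minimises $\sum_iU_i(x_i^\circ)$. It is a function of the spacings. Let $Y^\circ$ be the value of $Y$ at $x^\circ$.

Under $\mathbb P_\nu$, given the spacings, $t$ has a density proportional to $e^{-\Upsilon(t)}$, where
$$\Upsilon'(0)=0,\qquad\Upsilon''=\frac\beta{2N}\sum_iU_i''(x_i)\ge\frac{\beta\sigma}4 .$$
So w.o.p. $|t|\le N^{\epsilon_0}$, and $x^\circ$ is rigid by Proposition 3. On this event, $\Upsilon''$ is within $N^{-1/2}$ of a deterministic constant, and $\partial_tY=p+O(N^{-1/2})$.

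After discarding the complement of this event, the conditional density of $Y$ given the spacings is therefore
$$
\mathcal N(y-Y^\circ)+o(1),\tag{23}
$$
uniformly in $y$. Here $\mathcal N$ is a centred Gaussian density, whose variance is deterministic and bounded above and below.

In particular, $\mathrm{Var}_\nu Y\ge1/C$. The Hessian of $\beta H$ is at least $\beta\sigma N/4$, so the Brascamp–Lieb inequality [16] gives
$$\mathrm{Var}_\nu Y\le\frac4{\beta\sigma N}\,\mathbb E_\nu|\nabla Y|^2\le C .$$
We also have
$$
|\mathbb E_\mu Y|\le N^{\epsilon_0/2},\qquad\partial_\nu\mathbb E_\nu Y=-\tfrac12\beta N\,\mathrm{Var}_\nu Y,\tag{24}
$$
where the first bound comes from Proposition 3 with small $\epsilon$. We may thus fix $\nu=\mu+O(N^{\epsilon_0/2-1})$ such that $\mathbb E_\nu Y=0$.

*Independence.* Let $O$ be a bounded continuous function of finitely many rescaled spacings, and let $\bar O$ be its mean under $\mathsf X^\tau$. For fixed real $z$, tilting $\mathbb P_\nu$ by $e^{zY}$ changes $\nu$ by $O(1/N)$. Hence $\mathbb E_\nu e^{zY}\le e^{Cz^2}$, and Section 4.1 gives $\mathbb E_\nu[(O-\bar O)e^{zY}]\to0$.

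In any subsequential limit, $Y$ is $Y^\circ$ plus a Gaussian variable independent of $(O,Y^\circ)$. So $\mathbb E[(O-\bar O)e^{zY^\circ}]=0$ for all $z$, which means that $\mathbb E[O\mid Y^\circ]=\bar O$. Consequently
$$
\frac{\mathbb E_\nu[O\,\mathcal N(Y^\circ)]}{\mathbb E_\nu[\mathcal N(Y^\circ)]}\to\bar O,\tag{25}
$$
and the denominator stays bounded below.

*Removing the tilt.* Since $\tau$ is bounded, $g\asymp1/\ln N$. Thus $|\mu|$ and $|f'(c)|$ are at least $1/(C\ln N)$. So $\nu$ has the sign of $\mu$, and $\omega=\beta N|\nu|/2\to\infty$. With $\mathcal Z=\mathbb E\,e^{-\beta N\nu Y/2}$, (23) gives
$$
\mathbb E[O;\,\mu Y\le0]=\mathcal Z\,\mathbb E_\nu[Oe^{-\omega|Y|};\,\mu Y\le0]=\frac{\mathcal Z}\omega\big(\mathbb E_\nu[O\,\mathcal N(Y^\circ)]+o(1)\big).
$$
Together with (25), this proves the convergence of the conditioned law.

*The crossover function.* Let
$$\tilde Y=\tfrac12(L_{K-1}+L_{K+1})-Ns=Y-\tfrac12\big(f(x_{1/2})-f(x_{-1/2})\big).$$
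It also satisfies (23), and
$$
\mathbb P(\mu\tilde Y\le0)=\mathcal Z\,\mathbb E_\nu[\Theta\,e^{-\omega|\tilde Y|};\,\mu\tilde Y\le0],\qquad\Theta=e^{\beta N\nu(Y-\tilde Y)/2}.
$$
On the rigidity event,
$$\Theta=\exp\big[-(1+o(1))\tfrac{\beta\pi^2}2Ng(x_{1/2}-x_{-1/2})\big]\le1 .$$
The complement can be discarded, because $\Theta\,\mathbb P_\nu$ is proportional to $\tilde{\mathbb P}_\nu$, to which Proposition 3 applies. Using (25) with $O=\exp[-\frac{\beta\pi^2}2Ng(x_{1/2}-x_{-1/2})]$ proves (4). ∎

## 6. Location of the windows

### 6.1. General mechanism

For a smooth function $S$, integration by parts gives
$$
\int_c^dS'\mathcal K\,\mathrm dx=w(c)\int_0^\phi\frac{S(x)-S(c)}{x-c}\mathrm d\theta .\tag{26}
$$
By (6), the left sides of (2), as well as $s$, $p$ and $A$, are thus smooth functions of $(a,c,d,\mu)$.

Suppose that (2) has a smooth branch of solutions near $\mu_*$ which satisfies the bounds in the definition of admissibility, with $p\neq0$ and
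$$g\simeq g_k(\mu-\mu_*)^k,\qquad g_k\ne0,\quad k\ge1 .$$
On each side of $\mu_*$ where $g>0$, the variable $\tau$ takes any prescribed value once $N$ is large. At that point $g\simeq A(\mu_*)/\ln N$, so
$$
|\mu-\mu_*|\simeq\Big(\frac{A(\mu_*)}{|g_k|\ln N}\Big)^{1/k},\qquad\frac{\mathrm d\mu}{\mathrm d\tau}\simeq\frac{\mu-\mu_*}{k\ln N}.\tag{27}
$$
Integrate (24) between the values of $\mu$ at which $g\ln N$ equals $A(\mu_*)/3$ and $A(\mu_*)/2$, and let $N\to\infty$. This shows that $\chi=-s'(\mu_*)>0$. Hence (27) gives the position and the width of the window in the variable $s$.

*The line $s_0(\kappa)$.* At $\mu=0$, the first two conditions in (2) read
$$\int_0^\pi V'\,\mathrm d\theta=0,\qquad\int_0^\pi V'\cos\theta\,\mathrm d\theta-\frac{2\pi}r=0 .$$
Their Jacobian in $(x_0,r)$ is positive definite, since $V''>0$. The third condition has derivative $-\rho_0(c_0)\neq0$ in $c$. The implicit function theorem provides a branch, with $g\simeq-\mu f'(c_0)/2\pi^2$. This proves Theorem 4(i).

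### 6.2. Trapped fermions

Take $V=f=\lambda^2$. For $\beta=2$, $L_K$ is then proportional to the potential energy of the $K$ rightmost fermions in a harmonic trap [5]. Uniform convexity holds for $\mu>-1$.

At a point where $g=0$, the density $\rho$ is positive, and (5) gives
$$\int_a^cx\rho+(1+\mu)\int_c^dx\rho=0 .$$
This forces $p=2\int_c^dx\rho>0$.

Put $B=1+\mu\phi/\pi$. By (6) and (26), conditions (2) become
$$
\pi Bx_0=-\mu r\sin\phi,\qquad B\,[r^2-x_0(x_0+c)]=2,\qquad\kappa=\frac\phi\pi-\frac{Bcr\sin\phi}{2\pi}.
$$
The first of these gives $Bc=r\,[\cos\phi-\frac\mu\pi(\sin\phi-\phi\cos\phi)]$. The line $c=0$ is therefore
$$
\phi=\pi\kappa,\qquad\mu_*=\frac{\pi\cos\phi}{\sin\phi-\phi\cos\phi}>-1,\qquad Br^2\sin^2\phi=2 .
$$
Near this line, the first two equations determine $x_0$ and $r$ as smooth functions of $(\phi,\mu)$. On it, $\partial_\phi\kappa=2/\pi$. So there is a smooth branch at fixed $\kappa$, along which
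$$
\frac{\mathrm dc}{\mathrm d\mu}\Big|_{\mu_*}=-\frac{r(\sin\phi-\phi\cos\phi)}{2\pi B}<0 .
$$

*The line $s_1(\kappa)$.* If $\kappa\ne\frac12$, then $\mu_*\ne0$, and $g=-\mu c/\pi^2$ has a simple zero at $\mu_*$. Also $c_0\ne0$, so case (i) applies. This proves (ii).

*The crossing point.* If $\kappa=\frac12$, then $\mu_*=0$, $A(0)=\sqrt2/\pi$ and $g\simeq\mu^2/(\sqrt2\,\pi^3)$. The coupling $g$ is positive on both sides, and (27) gives $\mu\simeq\pm\pi\sqrt{2/\ln N}$. This proves (iii). ∎

## 7. Conclusion

For convex potentials and every $\beta>0$, the opening of the gap is described by a single family of processes $\mathsf X^\tau$. The potential, the function $f$ and the fraction $\kappa$ enter only through the two coefficients $A$ and $g$ of (3). This is why the two transition lines and their crossing point have the same local statistics, and differ only in the position of the window.

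Three questions remain open. The first is to find an explicit description of $\mathsf X^\tau$ for general $\beta$, for instance by a random operator. The second is to compute the term of order one in $\ln\mathbb P(L_K\ge Ns)$. The third is to remove the convexity assumption.

## Appendix. Proofs of the two lemmas

*Proof of Lemma 1.* (a) Let $l_\delta(t)$ equal $-\ln t$ for $t\ge\delta$, and its second-order Taylor polynomial at $\delta$ for $t<\delta$. Replace $-\ln$ by $l_\delta$ in $H$ and $H'$. The resulting energies are defined on the whole space and have Lipschitz gradients.

Start the two Langevin equations
$$\mathrm dx_i=-\partial_iH_\delta\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_i$$
in their equilibrium laws, using the same Brownian motions for common indices. The joint generator is $\mathcal L_\delta$. Average the joint law over a time interval of length $t_0$. The averages have fixed marginals, and Itô's formula gives $\mathbb E\,\mathcal L_\delta\Phi=O(1/t_0)$. A limit point as $t_0\to\infty$ is thus a coupling with $\mathbb E\,\mathcal L_\delta\Phi=0$.

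Now let $\delta\to0$. The marginals converge to the two log-gases. We have $e^{-\beta l_\delta(t)}\le(1+|t|)^\beta$, and
$$\int_{-\infty}^1|l_\delta'|^{1+\beta/2}e^{-\beta l_\delta}\,\mathrm dt$$
is bounded uniformly in $\delta$. Hence $\mathcal L_\delta\Phi$ is uniformly integrable. It converges to $\mathcal L\Phi$ locally uniformly on strictly increasing sequences, so any limit point of the couplings has the required property.

(b) Let $t=x_{i+1}-x_i$, and integrate by parts along the vector field $t^{-\beta/2}\sum_{k>i}\partial_k$. There is no boundary term. Of the repulsion across this spacing, keep only the term $1/t$. This gives
$$
\tfrac\beta2\,\mathbb E\,t^{-1-\beta/2}\le\beta\,\mathbb E\Big[t^{-\beta/2}\Big|\sum_{k>i}\partial_kG\Big|\Big],
$$
and Hölder's inequality concludes. ∎

*Proof of Lemma 2.* Let $I_0=[i,i+n)$ if $u_i>0$, and $I_0=(i-n,i]$ otherwise. Since $X$ is increasing, for $j\in I_0$ we have
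$$u_j\,\mathrm{sgn}\,u_i\ge|u_i|-2Dn\ge|u_i|/2 .$$
Let $v_j$ be $u_j\,\mathrm{sgn}\,u_i$ truncated to $[0,2Dn]$, so that $v=2Dn$ on $I_0$.

Continue $I_0$ to the right by consecutive blocks $I_k$ of lengths $2^kn$, for as long as $2^kn\le n'$. Take $j\in I_k$ and $l\in I_{k+1}$, and put $y=X_l'-X_j'\le CD2^kn$. We have $X_l-X_j\le y+|u_j-u_l|$, and the function $t\mapsto t^2/(y(y+t))$ is increasing. Therefore
$$
c_{jl}(u_j-u_l)^2\ge\frac{(v_j-v_l)^2}{C(D2^kn)^2}.
$$
The squared difference of the averages of $v$ over $I_k$ and $I_{k+1}$ is thus at most $CD^2$ times the contribution of these pairs to $\mathcal D_0$.

There are $O(\ln N)$ blocks, and the average over the last one is at most $(\frac2{n'}\sum_ju_j^2)^{1/2}$. Summing the differences and using the Cauchy–Schwarz inequality gives
$$2Dn\le CD\sqrt{\mathcal D_0\ln N}+\Big(\frac2{n'}\sum_ju_j^2\Big)^{1/2},$$
which proves the lemma. ∎
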